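\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}{Lemma}{\bfseries}{\itshape}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\net}{\mathbf{\Xi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Jacobian Generalization Bounds for Deep Regressors: A Proof by Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Jacobian Generalization Bounds by Level Sets}
\institute{}
\maketitle

\begin{abstract}
Deep networks are a standard tool for regression and inverse problems. Amjad,
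Lyu and Rodrigues bounded their generalization error in terms of the layer
Jacobians and a covering number of the sample space. Their proof rests on the
robustness theorem of Xu and Mannor, which in turn rests on a multinomial
concentration inequality. This paper proves the same bound, with the same
constants, without either result. We place a union of covering balls between
two level sets of the loss, apply Markov's inequality to the unions, and
integrate over the level. The argument uses no partition and no conditional
expectations, and it controls the whole distribution of the test loss.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network trained to recover signals from measurements is useful only if its
training error predicts its error on new data. Amjad, Lyu and Rodrigues
\cite{amjad19} gave such a guarantee for deep neural network (DNN) regressors,
and used it to motivate penalties on the spectral norms of Jacobians and weight
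matrices. Their main result \cite[Theorem 2]{amjad19} bounds the generalization
error by two terms. One measures the sensitivity of the network, and the other
compares a covering number of the sample space with the sample size.

Most of the work behind that result is done elsewhere. The proof quotes a
Lipschitz estimate \cite{sokolic} and the robustness theorem of Xu and Mannor
\cite{xu}. The latter quotes the Bretagnolle--Huber--Carol (BHC) inequality
\cite[Proposition A.6.6]{vw}, whose usual proof quotes Hoeffding's inequality
\cite{hoeffding}. This paper replaces that chain by a direct argument. It
contributes the following:
\begin{itemize}
\item \emph{{\bf A Direct Proof:} We prove all three inequalities of
\cite[Theorem 2]{amjad19}. The probabilistic part consists of Markov's
inequality and a union bound. The passage from sets to losses is one pair of
inclusions and one integral.}
\item \emph{{\bf Consequences of the Same Argument:} The proof also compares the
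tails of the test and training losses, recovers the general theorem of
\cite{xu}, and gives a bound for inverse problems by a change of cover.}
\end{itemize}

Section \ref{sec:related} discusses earlier proofs and the origin of our tools,
and Section \ref{sec:setup} fixes the model. Section \ref{sec:bounds} states the
results, Section \ref{sec:compare} compares the two proofs step by step, and
Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

On notation: vectors and matrices are bold and sets are calligraphic. We write
$\|\cdot\|_2$, $\|\cdot\|_{2,2}$ and $\|\cdot\|_F$ for the Euclidean, spectral
and Frobenius norms. The least number of balls of radius $r$ that cover a metric
space $(\cD,\rho)$ is $\cN(r;\cD,\rho)$. Logarithms are natural.

\section{Related Work}\label{sec:related}

The closest proof, and the simplest earlier one known to us, is that of Xu and
Mannor \cite{xu}. They partition the sample space into $K$ cells and replace the
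loss by its conditional mean on each cell. This reduces the problem to the
$\ell_1$ deviation of the multinomial vector of cell frequencies, which the BHC
inequality bounds. That deviation can also be bounded through its expectation
and McDiarmid's inequality \cite{berend}. Sokoli\'c et al.\ \cite{sokolic}
combined the theorem of \cite{xu} with Jacobian estimates for classifiers, and
\cite{amjad19,amjad20} did so for regression and inverse problems.

Later work keeps the partition. Kawaguchi et al.\ \cite{kawaguchi} prove
data-dependent multinomial inequalities, Than et al.\ \cite{than} localize the
robustness term, and Vasileiou et al.\ \cite{vasileiou} run the multinomial
argument for graph networks. These papers seek sharper or wider bounds, whereas
we seek a simpler proof of the original one.

Our tools are classical. Enclosing a set in a union of small cells is the
standard way to estimate the Prokhorov distance, and integrating over level sets
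is a step in the proof of the portmanteau theorem; see Billingsley
\cite[Sections 2 and 6]{billingsley} and, for empirical measures, Dudley
\cite{dudley}. The union bound over $2^K$ sets is the one inside the BHC
inequality, and it appears explicitly in the Markov chain section of \cite{xu}.
Bounding a lower tail through $e^{-x}\le 1-x+x^2/2$ is a known form of
Chernoff's method; see Maurer \cite{maurer}. Integrating the Jacobian along a
segment follows \cite{sokolic}. Our contribution is the observation that the
level-set argument gives the bound of \cite{amjad19} with its exact constants,
so that the multinomial reduction can be dropped.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{amjad19}. Let $\cX\subset\mathbb{R}^{N_x}$ and
$\cY\subset\mathbb{R}^{N_y}$ be compact. The sample space $\cD=\cX\times\cY$ has
points $\bs=(\bx,\by)$ and carries the metric
\[
\rho(\bs,\bs')=\max\{\|\bx-\bx'\|_2,\|\by-\by'\|_2\}.
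\]
The training set $\cS=(\bs_1,\dots,\bs_m)$ consists of independent draws from a
Borel probability measure $\mu$ on $\cD$. Its empirical measure is $\mu_m$.

A $d$-layer DNN estimates $\bx$ from $\by$ by
\[
\net(\by)=\bW_d^T\phi(\cdots\phi(\bW_1^T\by+\mathbf{b}_1)\cdots)+\mathbf{b}_d .
\]
Its parameters may depend on $\cS$ in any way. The activation $\phi$ acts
entrywise, is $1$-Lipschitz, and is differentiable outside a finite set of
kinks, as the rectified linear unit and the sigmoid are. At a kink, $\phi'$ may
be given any value in $[-1,1]$. The loss and the generalization error are
\[
l(\bs)=\|\bx-\net(\by)\|_2,\qquad
GE(\net)=\Big|\int l\,d\mu-\int l\,d\mu_m\Big| .
\]

If $\mathbf{u}_i(\by)$ is the vector of pre-activations in layer $i$, the layer
Jacobians are
\[
\bJ_i(\by)=\operatorname{diag}\big(\phi'(\mathbf{u}_i(\by))\big)\bW_i^T
\quad(i<d),\qquad \bJ_d(\by)=\bW_d^T .
\]
The product $\prod_i\|\bJ_i\|_{2,2}$ in \cite{amjad19} leaves the input
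implicit. Following \cite{sokolic,amjad20}, we take the supremum over the convex
hull of the inputs:
\[
\Lambda=\sup_{\by\in\operatorname{conv}(\cY)}\ \prod_{i=1}^d\|\bJ_i(\by)\|_{2,2}.
\]
A separate supremum in each factor gives a number at least as large, so our
results cover that reading too.

Finally, fix $\zeta\in(0,1)$ (for $\zeta\ge1$ there is nothing to prove), and
put
\[
\varepsilon_K=\sqrt{\frac{2K\log 2+2\log(1/\zeta)}{m}},
\qquad\text{so that}\qquad 2^Ke^{-m\varepsilon_K^2/2}=\zeta .
\]

\section{Generalization Bounds}\label{sec:bounds}

The network enters only through the following estimate. It is known
\cite{sokolic,amjad19}, and we prove it to keep the paper self-contained.

\begin{lem}\label{lem:lip}
(Sensitivity of the Loss) For all $\bs,\bs'\in\cD$,
\[
|l(\bs)-l(\bs')|\le\|\bx-\bx'\|_2+\Lambda\|\by-\by'\|_2 .
\]
Moreover, $\Lambda\le\prod_{i=1}^d\|\bW_i\|_{2,2}\le\prod_{i=1}^d\|\bW_i\|_F$.
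\end{lem}

The next result contains all of the probability.

\begin{thm}\label{thm:level}
(Level-Set Comparison) Let $\cB_1,\dots,\cB_K$ be fixed measurable sets,
possibly overlapping, that cover a probability space $(\cD,\mu)$. With
probability at least $1-\zeta$, the following holds simultaneously for all
$M,\omega\ge0$ and all measurable $f:\cD\to[0,M]$ whose values on any one
$\cB_k$ differ by at most $\omega$:
\begin{gather}
\mu(f>t+\omega)\le\mu_m(f>t)+\varepsilon_K\quad\text{for all }t\in\mathbb{R},
\label{eq:tail}\\
\Big|\int f\,d\mu-\int f\,d\mu_m\Big|\le\omega+M\varepsilon_K .
\label{eq:mean}
\end{gather}
\end{thm}

The reason is that some union of the $\cB_k$ lies between $\{f>t+\omega\}$ and
$\{f>t\}$. Although $f$ may depend on the data, there are at most $2^K$ unions,
and they do not. Taking the $\cB_k$ to be balls gives the main theorem of
\cite{amjad19}.

\begin{thm}\label{thm:main}
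(GE Bound; \cite[Theorem 2]{amjad19}) Fix $\psi>0$. With probability at least
$1-\zeta$, every $d$-layer DNN $\net$, and in particular the one trained on
$\cS$, satisfies
\begin{align*}
GE(\net)&\le(1+\Lambda)\psi+C(\cD,m)\\
&\le\Big(1+\prod_{i=1}^d\|\bW_i\|_{2,2}\Big)\psi+C(\cD,m)\\
&\le\Big(1+\prod_{i=1}^d\|\bW_i\|_F\Big)\psi+C(\cD,m).
\end{align*}
Here
\[
C(\cD,m)=M\sqrt{\frac{2\cN(\psi/2;\cD,\rho)\log2+2\log(1/\zeta)}{m}},
\]
and $M$ is $\max_{\cD}l<\infty$ or any larger number.
\end{thm}

Theorem \ref{thm:level} says more than this in two respects. First,
\eqref{eq:tail} bounds the quantiles of the test loss. If a fraction $\beta$ of
the training samples have loss at most $t$, then a new sample has loss at most
$t+(1+\Lambda)\psi$ with probability at least $\beta-\varepsilon_K$, where
$K=\cN(\psi/2;\cD,\rho)$. This is the upper quantile bound of \cite{xu}, which
has a separate proof there.

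Second, the proof uses the upper inclusion in \eqref{eq:sandwich} below only at
training samples. It is therefore enough that $|f(\bs_i)-f(\bs)|\le\omega$
whenever a training sample $\bs_i$ and a point $\bs$ share some $\cB_k$. For a
partition this is the definition of $(K,\omega)$-robustness, and
\eqref{eq:mean} is then the general theorem of \cite{xu} for independent
samples.

We turn last to inverse problems, where only the cover changes.

\begin{thm}\label{thm:inverse}
(GE Bound for Inverse Problems) Suppose that $\|\by-\cF(\bx)\|_2\le\eta$ holds
$\mu$-almost surely, where $\cF$ is $L$-Lipschitz on $\cX$. Fix $\delta>0$ and
let $K=\cN(\delta/2;\cX,\ell_2)$. With probability at least $1-\zeta$, every
$d$-layer DNN satisfies
\[
GE(\net)\le\delta+\Lambda(L\delta+2\eta)+M\varepsilon_K ,
\]
with $M$ as above. Either product of weight norms may replace $\Lambda$.
\end{thm}

In \cite[Theorem 3]{amjad19} the first two terms appear as
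$(1+\Lambda)(L\delta+2\eta)$. The proof there sets
$\max(\delta,L\delta+2\eta)=L\delta+2\eta$, and so assumes
$\delta\le L\delta+2\eta$. Under that assumption Theorem \ref{thm:inverse}
implies the printed bound; without it we claim only the form above. The later
bound of \cite{amjad20} also keeps $\delta$ as a separate term.

\section{Comparison of the Proofs}\label{sec:compare}

Both proofs of Theorem \ref{thm:main} use Lemma \ref{lem:lip}. Table
\ref{tab:steps} lists their remaining steps, with the results quoted in
\cite{amjad19} unfolded.

\begin{table}[ht]
\caption{Steps from a cover of the sample space to the $GE$ bound.}
\label{tab:steps}
\centering\small
\begin{tabular}{p{0.56\textwidth}@{\quad}p{0.37\textwidth}}
\toprule
Proof through \cite{xu} and BHC & This paper\\
\midrule
Turn the cover into a partition & Not needed\\[3pt]
Form conditional means on the cells, reweight them by the empirical frequencies,
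and bound the two resulting errors & The inclusions \eqref{eq:sandwich} and one
integral\\[3pt]
Express the multinomial $\ell_1$ deviation as a maximum over subsets &
Not needed\\[3pt]
Hoeffding's inequality, through Markov's inequality and Hoeffding's lemma &
Markov's inequality and $e^{-x}\le1-x+x^2/2$\\[3pt]
Union bound over $2^K$ sets & The same\\
\bottomrule
\end{tabular}
\end{table}

The saving in the fourth row comes from the third. The $\ell_1$ deviation is
twice the largest deviation of a union of cells. To reach $\varepsilon_K$, the
earlier proof must therefore control each union to within $\varepsilon_K/2$. It
does so with Hoeffding's sharp bound
$\Pr[\mu_m(\cU)<\mu(\cU)-a]\le e^{-2ma^2}$, valid for $a>0$. We need only
accuracy $\varepsilon_K$, for which the crude bound $e^{-ma^2/2}$ suffices.
Using Hoeffding's bound in our proof would halve $\varepsilon_K$ in all three
theorems.

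\section{Conclusions}\label{sec:concl}

The Jacobian bound of \cite{amjad19} follows from a comparison of level sets.
Each of its two terms has a direct meaning in the proof. The Jacobian term is
the gap between two levels of the loss that leaves room for a union of covering
balls. The covering term is the price of estimating the probabilities of all
such unions at once.

\section*{Appendix}

\subsubsection*{Proof of Lemma \ref{lem:lip}.}
Let $\by_t=\by+t(\by'-\by)$ for $0\le t\le1$. Every pre-activation $u(t)$ along
this segment is Lipschitz in $t$, and hence differentiable almost everywhere.
Where $u'(t)$ exists, the rule $(\phi\circ u)'(t)=\phi'(u(t))u'(t)$ holds if
$u(t)$ is not a kink. It also holds if $u'(t)=0$, because $\phi$ is Lipschitz
and both sides vanish. Any remaining $t$ is an isolated point of the preimage of
a kink, so there are only countably many such $t$. The chain rule thus applies
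for almost every $t$. Since $t\mapsto\net(\by_t)$ is Lipschitz, it is the
integral of its derivative, and
\[
\|\net(\by')-\net(\by)\|_2
=\Big\|\int_0^1\bJ_d(\by_t)\cdots\bJ_1(\by_t)(\by'-\by)\,dt\Big\|_2
\le\Lambda\|\by'-\by\|_2 .
\]
The first claim follows by the triangle inequality. For the second,
$|\phi'|\le1$ gives $\|\bJ_i(\by)\|_{2,2}\le\|\bW_i\|_{2,2}\le\|\bW_i\|_F$. \qed

\subsubsection*{Proof of Theorem \ref{thm:level}.}
Write $\varepsilon=\varepsilon_K$. Let $\cU$ be a union of some of the $\cB_k$,
possibly empty, and let $p=\mu(\cU)$. By Markov's inequality applied to
$e^{-m\varepsilon\mu_m(\cU)}$, and by independence,
\[
\Pr[\mu_m(\cU)<p-\varepsilon]
\le e^{m\varepsilon(p-\varepsilon)}(1-p+pe^{-\varepsilon})^m
\le e^{-m\varepsilon^2/2}=2^{-K}\zeta ,
\]
where we used
$1-p+pe^{-\varepsilon}\le1-p\varepsilon+\varepsilon^2/2
\le e^{-p\varepsilon+\varepsilon^2/2}$.
So with probability at least $1-\zeta$, all of the at most $2^K$ unions satisfy
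$\mu(\cU)\le\mu_m(\cU)+\varepsilon$. Fix a training set with this property.

Given $f$ and $t$, let $\cU$ be the union of those $\cB_k$ that meet
$\{f>t+\omega\}$. The $\cB_k$ cover $\cD$ and $f$ varies by at most $\omega$ on
each, so
\begin{equation}\label{eq:sandwich}
\{f>t+\omega\}\subseteq\cU\subseteq\{f>t\}.
\end{equation}
Hence
$\mu(f>t+\omega)\le\mu(\cU)\le\mu_m(\cU)+\varepsilon\le\mu_m(f>t)+\varepsilon$,
which is \eqref{eq:tail}. Integrating over $t\in[0,M]$, and using $0\le f\le M$,
gives
\[
\int f\,d\mu-\omega\le\int\max(f-\omega,0)\,d\mu\le\int f\,d\mu_m+M\varepsilon .
\]
The same inequality for $M-f$ is the other half of \eqref{eq:mean}. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}.}
Cover $\cD$ by $K=\cN(\psi/2;\cD,\rho)$ balls of radius $\psi/2$. By Lemma
\ref{lem:lip}, the loss of any network is continuous, and hence bounded on the
compact set $\cD$. By the same lemma it varies by at most
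$\omega=(1+\Lambda)\psi$ on each ball. The first inequality is therefore
\eqref{eq:mean} with $f=l$. The other two follow from the bounds on $\Lambda$ in
Lemma \ref{lem:lip}. \qed

\subsubsection*{Proof of Theorem \ref{thm:inverse}.}
The closed set $\cD_0=\{\bs\in\cD:\|\by-\cF(\bx)\|_2\le\eta\}$ has measure one.
Cover $\cX$ by $K$ balls of radius $\delta/2$, and let $\cB_k$ consist of the
points of $\cD_0$ whose $\bx$ lies in the $k$th ball. Two points of $\cB_k$
satisfy $\|\bx-\bx'\|_2\le\delta$ and $\|\by-\by'\|_2\le L\delta+2\eta$. By
Lemma \ref{lem:lip}, their losses differ by at most
$\omega=\delta+\Lambda(L\delta+2\eta)$. Apply Theorem \ref{thm:level} on
$\cD_0$ with $f=l$. \qed

\begin{thebibliography}{99}

\bibitem{amjad19}
Amjad, J., Lyu, Z., Rodrigues, M.: Deep learning for inverse problems: Bounds
and regularizers. arXiv:1901.11352 (2019)

\bibitem{amjad20}
Amjad, J., Lyu, Z., Rodrigues, M.R.D.: Model-aware regularization for deep
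learning approaches to inverse problems. arXiv:2006.10869 (2020)

\bibitem{berend}
Berend, D., Kontorovich, A.: On the convergence of the empirical distribution.
arXiv:1205.6711 (2012)

\bibitem{billingsley}
Billingsley, P.: Convergence of Probability Measures, 2nd edn. Wiley (1999)

\bibitem{dudley}
Dudley, R.M.: The speed of mean Glivenko--Cantelli convergence. Ann. Math.
Statist. \textbf{40}(1), 40--50 (1969)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{kawaguchi}
Kawaguchi, K., Deng, Z., Luh, K., Huang, J.: Robustness implies generalization
via data-dependent generalization bounds. In: ICML (2022). arXiv:2206.13497

\bibitem{maurer}
Maurer, A.: A bound on the deviation probability for sums of non-negative random
variables. J. Inequal. Pure Appl. Math. \textbf{4}(1), Article 15 (2003)

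\bibitem{sokolic}
Sokoli\'c, J., Giryes, R., Sapiro, G., Rodrigues, M.R.D.: Robust large margin
deep neural networks. IEEE Trans. Signal Process. \textbf{65}(16), 4265--4280
(2017)

\bibitem{than}
Than, K., Phan, D., Vu, G.: Gentle local robustness implies generalization.
arXiv:2412.06381 (2024)

\bibitem{vw}
van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes.
Springer (1996)

\bibitem{vasileiou}
Vasileiou, A., Finkelshtein, B., Geerts, F., Levie, R., Morris, C.: Covered
forest: Fine-grained generalization analysis of graph neural networks.
arXiv:2412.07106 (2024)

\bibitem{xu}
Xu, H., Mannor, S.: Robustness and generalization. Mach. Learn. \textbf{86}(3),
391--423 (2012). arXiv:1005.2243

\end{thebibliography}
\end{document}
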